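# Beyond One-shot Machine Teaching: Teaching Every Learner from a Pool Costs $\Theta(n^{3/2})$

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot machine teaching moves a gradient learner to a target in $\mathbb R^n$ with a single example. That example is tailored to one initial parameter, and a pool-based teacher spends up to $n$ vector operations to build it. In this paper, we determine how far this efficiency extends when the same examples must serve $M$ least squares learners. Let $W$ count the teacher's vector operations and $T$ the examples shown. For almost every pool and class with $M\le n$, and for $M\le T\le n^2/100$, we prove that exact teaching has optimal workload
$$W=\Theta\big(n\min\{M,\;n^2/T\}\big).$$
Thus the optimal total cost $W+T$ grows linearly up to $\sqrt n$ learners and then stays at $\Theta(n^{3/2})$, which suffices for all initial parameters at once. The upper bound holds for every spanning pool. The lower bound allows arbitrary pool size, batching and repetition. On suitable pools, even reducing every learner's bias by a constant factor costs $\Omega(n^{3/2})$. We also show that a teacher who can only rescale needs at most $Mn-M(M-1)/2$ examples, and that this number is exactly optimal when no pool vector is reused.

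## 1. Introduction

Machine teaching [2] asks for the cheapest data that lead a given learner to a given model. For gradient learners, iterative teaching [3] reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Zhang, Cao, Chang and Tsang [1] reach the target $\theta^*$ exactly in one step, by showing a multiple of $\theta^*-\theta^0$. They also determine when this example is available to a pool-based teacher, who may be *combinable* (can form linear combinations), *scalable* (can rescale) or *naive* (can do neither).

The number of steps cannot be improved, but two costs remain. The teacher has to build the example, and the example is designed for only one $\theta^0$. To serve every least squares learner, the teacher could build an orthogonal basis, which takes about $n^2$ vector operations. Alternatively, the teacher could show a basis from the pool $n$ times, rescaled to remove one eigendirection each time, which takes $n^2$ presentations. We show that both costs can be reduced to $O(n^{3/2})$ simultaneously, and that this order is optimal.

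Our contributions are the following.

- We give a strategy that appends $4k$ synthetic examples to $n$ rescaled pool vectors. From every initial parameter, cyclic stochastic gradient descent then reaches $\theta^*$ exactly in $\lceil n/k\rceil$ epochs, whatever the conditioning of the pool (Proposition 4).
- We prove a matching lower bound on the trade-off between workload, length and class size (Theorem 2). For suitable pools, the bound for all learners persists at constant accuracy (Theorem 6).
- We find the exact single-pass teaching length of the scalable teacher (Theorem 7).

## 2. Related Works

### 2.1. Machine teaching

Liu et al. [3] introduce combination-based and rescalable teachers for one observed learner, and [4] handles an unobserved learner by querying it. The closest work on several learners is that of Yeo et al. [5]. They teach a class with $O(\min\{n,M\}\log(1/\varepsilon))$ freely synthesized examples, allowing bounded norms and different learning rates. Wang et al. [6] observe that one-step linear regression from an arbitrary initialization needs $n$ examples. These results count examples and treat their synthesis as free. We know of no earlier bound that trades synthesis against teaching length.

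### 2.2. Finite termination and preprocessing

Our strategy adapts Hellman's checkpoint method for inverting a permutation [7], whose optimality follows from Yao's argument [8]. Making an iteration nilpotent by a low-rank correction is the idea of deadbeat control [9]. Factorizations into elementary updates appear in finite-time consensus [10]. A scalable teacher can serve all learners in one iteration exactly when the pool is a scalable frame [11].

Our lower bound concerns, in effect, solving a linear system from vector–matrix–vector queries. An $\Omega(n^2)$ bound is known for such queries [12], and sharp bounds are known for matrix–vector queries [13–15]. Those algorithms start with no information about the matrix. A teacher knows the entire pool and may encode information about it in $W$ real coefficients of unlimited precision. The earlier bounds therefore do not apply, and our strategy indeed uses $o(n^2)$ queries.

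We borrow two general ideas. One is to run several instances against the same advice, as in [16]. The other is to handle real constants and limits through transcendence degree and Laurent series, as in algebraic complexity [17].

## 3. Preliminaries

### 3.1. Notations

The pool $\mathcal X_N=\{x_1,\dots,x_N\}$ spans $\mathbb R^n$ and is ordered so that $x_1,\dots,x_n$ is a basis. The standard basis is $e_1,\dots,e_n$. Norms are Euclidean or spectral, and "almost every" refers to Lebesgue measure.

Symmetric matrices carry the pairing $\langle X,X'\rangle=\operatorname{tr}(XX')$. We write $a\odot z=(az^\top+za^\top)/2$, so that $\langle a\odot z,X\rangle=a^\top Xz$. For subspaces, $U\odot U'$ is the span of all such products. If $U,U'$ have dimension $\mu$ and meet in dimension $\nu$, extending a basis of the intersection gives
$$\dim(U\odot U')=\mu^2-\tbinom\nu2>\mu^2/2.\tag{1}$$

### 3.2. Pool-based teaching

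**Definition 1 (Lesson).** An *operation* forms $u+\lambda u'$, where $\lambda\in\mathbb R$ and each of $u,u'$ is zero, a pool vector or an earlier result. A *lesson* consists of $W$ operations and a sequence of nonempty batches $\mathcal D^0,\mathcal D^1,\dots$ of available vectors, each vector $x$ being labelled $\langle\theta^*,x\rangle$. Its *workload* is $W$ and its *length* is $T=\sum_t|\mathcal D^t|$, counting repetitions.

The teacher may use unlimited computation to choose the scalars. Rescaling a pool vector takes one operation, and any vector can be built in $n$.

Learners use the square loss and a common learning rate $\eta>0$. A gradient step on $\mathcal D^t$ multiplies the error $\theta-\theta^*$ by
$$I-h_t\sum_{x\in\mathcal D^t}xx^\top,\qquad h_t=2\eta/|\mathcal D^t|.$$
Let $A$ be the product of these matrices, with later steps on the left. Then $\operatorname{rank}(I-A)\le T$. Every factor $I-cuu^\top$ with $c>0$ is realized by the single example $\sqrt{c/(2\eta)}\,u$.

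A *class* consists of $M$ learners whose initial errors $\delta_j=\theta_j^0-\theta^*$ are known to the teacher. A lesson *teaches* the class if $A\delta_j=0$ for every $j$. It teaches every learner if $A=0$, which is the case of $M=n$ independent errors.

### 3.3. Standard tools

We use Hilbert's Nullstellensatz and the following facts.

**(F1)** In characteristic zero, a derivation of a field extends to any extension field.

**(F2)** If $E$ is algebraically closed of characteristic zero, then so is $\bigcup_qE((\epsilon^{1/q}))$.

**(F3)** Suppose a semialgebraic set of pairs $(\epsilon,\lambda)$ has points with arbitrarily small $\epsilon>0$. Then it contains a curve $(\tau^q,\lambda(\tau))$ for small $\tau>0$, where the entries of $\lambda(\tau)$ are convergent Laurent series with finitely many negative powers. This is semialgebraic choice followed by Puiseux expansion [18].

**(F4)** (Poincaré–Miranda [19]) A continuous map $f:[0,a]^s\to\mathbb R^s$ has a zero if, for every $i$, $f_i\le0$ on the face $t_i=0$ and $f_i\ge0$ on the face $t_i=a$.

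**(F5)** Let $R$ be a field and $\mathcal M$ a subspace of $R((\tau))^d$. Define
$$\lim\mathcal M=\{v\in R^d:\text{some element of }\mathcal M\text{ equals }v+O(\tau)\}.$$
Then $\dim\lim\mathcal M=\dim\mathcal M$. Moreover, $\lim(\mathcal M^\perp)=(\lim\mathcal M)^\perp$ for any nondegenerate pairing defined over $R$.

To see (F5), take a basis matrix of $\mathcal M$ and normalize a maximal square submatrix whose determinant has least order to the identity. By Cramer's rule, all entries then lie in $R[[\tau]]$, and the constant terms form a basis of the limit. The second claim follows from the evident inclusion and a comparison of dimensions.

## 4. Teaching Many Learners

We first state the trade-off and give the strategy that attains it. We then prove the lower bound, and finally turn to the scalable teacher and to other losses.

### 4.1. The trade-off

**Theorem 2 (Workload and length).** Let $1\le M\le n$ and $M\le T\le n^2$. Let $W^*$ be the least workload of a lesson of length at most $T$ that teaches a given class of $M$ learners.

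(a) For every spanning pool and every class,
$$W^*\le55\,n\min\{M,n^2/T\}.$$

(b) For every $N\ge n$ and almost every pool and class, whenever $T\le n^2/100$,
$$W^*\ge10^{-3}\,n\min\{M,n^2/T\}.$$

The two parts are proved in Sections 4.2 and 4.3.

**Corollary 3 (Total cost).** For almost every pool and class of $M\le n$ learners,
$$10^{-3}\,n\min\{M,\sqrt n\}\le\min(W+T)\le20\,n\min\{M,\sqrt n\}.$$
In particular, teaching every learner from almost any pool costs $\Theta(n^{3/2})$.

*Proof.* If $T\ge n^{3/2}/100$, the lower bound is immediate. Otherwise Theorem 2(b) gives it. For the upper bound, use the first lesson of Section 4.2, or Proposition 4 with $k=\lceil\sqrt n\rceil$. ∎

Up to $\sqrt n$ learners, the teacher therefore pays the full one-shot price for each learner, within a constant factor. All further learners together change the cost by only a constant factor.

### 4.2. Checkpoint teaching strategy

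For a small class, the teacher builds a suitably scaled orthogonal basis of $\operatorname{span}(\delta_1,\dots,\delta_M)$ and projects out one direction at a time. This lesson has length at most $M$ and workload at most $Mn$. For a large class, it is cheaper to let the pool do most of the work.

**Proposition 4 (Checkpoint strategy).** For every spanning pool and $1\le k\le n$, there is a list of $n$ rescaled pool vectors and at most $4k$ synthetic vectors such that $\lceil n/k\rceil$ passes through the list, one example at a time, give $A=0$. This lesson has $W\le5kn$ and $T\le10n^2/k$.

*Proof.* We first choose $c_1,\dots,c_n>0$ so that, for every $j$, the restriction of
$$g_j=(I-c_jx_jx_j^\top)\cdots(I-c_1x_1x_1^\top)$$
to $X_j=\operatorname{span}(x_1,\dots,x_j)$ has $j$ distinct real eigenvalues, none equal to $0$ or $1$.

Suppose this holds for $j$. Since $g_j$ fixes $X_j^\perp$, it has $j+1$ distinct nonzero real eigenvalues on $X_{j+1}$. So does $g_{j+1}$ if $c_{j+1}$ is small. If $g_{j+1}v=v$, then the successive increments of $v$ are multiples of independent vectors and sum to zero. They all vanish, so $v\perp X_{j+1}$. Hence $1$ is not an eigenvalue on $X_{j+1}$, which completes the induction.

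The invertible matrix $g=g_n$ has a cyclic vector $v_0$. Put $v_j=g^jv_0$, so that $v_0,\dots,v_{n-1}$ and $v_1,\dots,v_n$ are both bases. Let $m=\lceil n/k\rceil$, and call $j\in\{1,\dots,n\}$ a *checkpoint* if $m\mid j$ or $j=n$. Define $\Gamma v_j=0$ at checkpoints and $\Gamma v_j=v_j$ at the other $j\in\{1,\dots,n\}$. The map $\Gamma g$ advances each of $v_0,\dots,v_{n-1}$ until the next checkpoint, where it vanishes. Therefore
$$(\Gamma g)^m=0,\qquad\operatorname{rank}(I-\Gamma)=\lceil n/m\rceil\le k.$$

It remains to realize $\Gamma$ by examples. Let $U=\operatorname{im}(I-\Gamma)+\operatorname{im}(I-\Gamma^\top)$, which has dimension $d\le2k$. The map $\Gamma$ preserves $U$ and fixes $U^\perp$. By polar decomposition, $\Gamma|_U=O(-\Sigma)$ with $O$ orthogonal and $\Sigma\succeq0$. In an orthonormal eigenbasis of $\Sigma$,
$$-\Sigma=\prod_{i=1}^d\big(I-(1+\sigma_i)u_iu_i^\top\big)\quad\text{on }U.$$
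Also, $O$ is a product of at most $d$ reflections $I-2uu^\top$ with $u\in U$. All these factors fix $U^\perp$, so at most $4k$ examples realize $\Gamma$.

Finally, $W\le n+4kn\le5kn$ and $T\le(n+4k)m\le10n^2/k$. ∎

For $k=1$, four synthetic examples suffice for exact convergence in $n$ epochs.

*Proof of Theorem 2(a).* We always have $W^*\le Mn$. If $T<10n$, then $M\le n<10n^2/T$, so this suffices. Otherwise apply Proposition 4 with $k=\lceil10n^2/T\rceil\le\min\{n,11n^2/T\}$. ∎

### 4.3. Lower bounds

Put $G=(x_1,\dots,x_n)$, $a_i=G^{-1}x_i$ and $Q=G^\top G$. The *format* of a lesson records which vectors enter each operation and each batch, but omits the scalars $\lambda=(\lambda_1,\dots,\lambda_W)$. For given $N,W,T$, there are finitely many formats.

In a fixed format, each example is $Gv$, where $v$ is polynomial in $\lambda$ and the $a_i$. Define
$$P_0=0,\qquad P_{t+1}=P_t+h_t\sum_{v\text{ in batch }t}vv^\top(I-QP_t),\tag{2}$$
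and let $P=P(Q,\lambda)$ be the last of these matrices. Induction gives
$$A=I-GPG^\top,\qquad G^\top A=(I-QP)G^\top.\tag{3}$$
The entries of $P$ are polynomials in $Q$ and $\lambda$ over the field $F_0$ generated by $\eta$ and the entries of the $a_i$. By (2), the vector $Pb$ is computed from $T$ queries $v^\top QP_tb$ to the matrix $Q$.

We examine $P$ near a singular matrix. Let $\mu=\lfloor n/4\rfloor$ and $p=n-\mu$. For symmetric $S,H$ of sizes $p,\mu$ and a $p\times\mu$ matrix $Y$, put
$$L=\begin{pmatrix}I&Y\\0&I\end{pmatrix},\qquad\pi=(I\;\;Y),\qquad K=\ker\pi,$$
$$Q_0=\pi^\top S\pi,\qquad Q_\epsilon=L^\top\operatorname{diag}(S,\epsilon H)L=Q_0+\epsilon\operatorname{diag}(0,H).$$
The last $\mu$ columns of $L^{-1}$ span $K$. The next lemma says that a cheap lesson cannot recover most of $K$ in the limit $\epsilon\to0$.

**Lemma 5.** Let $F_0\subseteq F\subseteq E$ be fields, with $H$ defined over $F$. Suppose the entries of $Y$ and of the upper triangle of $S$ lie in $E$ and are algebraically independent over $F$.

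Take a format with $T\ge0.95n$, and let $\epsilon=\tau^q$ and $\lambda\in E((\tau))^W$. Let $\rho\le n/20$, and let $J$ be an $n\times(n-\rho)$ matrix over $E((\tau))$ in which some $n-\rho$ rows form the identity. Suppose that
$$\epsilon P(Q_\epsilon,\lambda)J=\Pi+O(\tau),\qquad\operatorname{im}\Pi\subseteq K,\qquad\operatorname{rank}\Pi\ge\mu-\rho,$$
where $\Pi$ has entries in $E$. Then
$$W\ge\frac n5\left\lfloor\frac{n^2}{100T}\right\rfloor.\tag{4}$$

The proof runs the lesson on $s$ independent inputs, each producing a vector $z_i\in K$. We stop the runs when their queries span about $\mu$ of the $p$ equations in each system $Q_0z_i=0$. We then show that the queries and the teacher's scalars together already account for more than $p-\mu$ of them. The scalars must supply the difference.

*Proof.* Let $s=\lfloor n^2/(100T)\rfloor\le n/95$ and $w=s(T+p)$. We may assume $s\ge1$. Then $n\ge95$, $\mu\ge n/5$ and $p\le T$. Consequently,
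$$w\le\mu^2/2,\qquad\mu-\rho-s\ge\mu/2,\qquad p-2\mu-\rho\ge n/5.\tag{5}$$

**Step 1: queries and progress.** Let $\beta_1,\dots,\beta_s$ be vectors of $n-\rho$ new indeterminates each, and let $R=E(\beta_1,\dots,\beta_s)$. We regard $K$ as a subspace of $R^n$ and extend scalars to $R((\tau))$ when needed. Put
$$b_i=J\beta_i,\qquad z_i=\Pi\beta_i,\qquad Z_i=\operatorname{span}(z_1,\dots,z_i),\qquad V=\operatorname{span}(e_1,\dots,e_p).$$
Then $R^n=V\oplus K$, so the space of symmetric matrices is
$$(V\odot V)\oplus(V\odot K)\oplus(K\odot K),\qquad V\odot K\cong V\otimes K.\tag{6}$$

The *queries of run $i$* are the $T$ matrices $v\odot P_tb_i$ in chronological order, followed by the $p$ matrices $e_l\odot Pb_i$ with $l\le p$. For $\mathbf t\in\{0,\dots,T+p\}^s$, let $\Omega(\mathbf t)$ be the $R((\tau))$-span of the first $t_i$ queries of every run $i$. Its dimension is at most $w$. Set
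$$\mathcal U(\mathbf t)=\lim\big(\Omega(\mathbf t)+K\odot K\big).$$

For any $R$-subspace $\mathcal U$ of symmetric matrices, define
$$V_i(\mathcal U)=\{a\in V:a\odot z_i\in\mathcal U+V\odot Z_{i-1}\},\qquad d_i(\mathcal U)=\dim V_i(\mathcal U).$$
Each $d_i$ is monotone in $\mathcal U$. Adding the spaces $V\odot z_i$ one at a time gives
$$\dim(\mathcal U+V\odot Z_s)=\dim\mathcal U+\sum_i\big(p-d_i(\mathcal U)\big).$$
Hence, for $\mathcal U\subseteq\mathcal U'$,
$$\sum_i\big(d_i(\mathcal U')-d_i(\mathcal U)\big)\le\dim\mathcal U'-\dim\mathcal U.\tag{7}$$

**Step 2: the two ends of a run.** If $t_i=T+p$, then $\Omega(\mathbf t)$ contains $e_l\odot\epsilon Pb_i=e_l\odot z_i+O(\tau)$ for all $l\le p$. Thus $d_i(\mathcal U(\mathbf t))=p$.

If $t_i=0$, we claim that $d_i(\mathcal U(\mathbf t))\le\mu$. Let $D$ be differentiation with respect to an entry of $\beta_i$, applied coefficientwise to series. It annihilates $E$, the queries of the other runs, and $z_j$ for $j\ne i$. It therefore maps $\Omega(\mathbf t)+K\odot K$ into itself. The same then holds for $\mathcal U(\mathbf t)$ and for $\mathcal U(\mathbf t)+V\odot Z_{i-1}$.

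For $a\in V_i(\mathcal U(\mathbf t))$, differentiating $a\odot z_i$ and using $Da\in V$ gives
$$a\odot Dz_i\in\mathcal U(\mathbf t)+V\odot Z_i.$$
As $D$ varies, $Dz_i$ runs through the columns of $\Pi$. Hence
$$V_i(\mathcal U(\mathbf t))\odot\operatorname{im}\Pi\subseteq\mathcal U(\mathbf t)+V\odot Z_i.$$
Modulo $K\odot K+V\odot Z_i$, the right side has dimension at most $w$. By (6), the left side has dimension at least $d_i(\mathcal U(\mathbf t))(\mu-\rho-s)$. The claim follows from (5).

**Step 3: stopping all runs together.** Extend each function $\mathbf t\mapsto d_i(\mathcal U(\mathbf t))$ multilinearly over the unit cells of $[0,T+p]^s$. By Step 2 and (F4), all the extensions equal $\mu$ at some point $\xi$. Monotonicity gives
$$d_i(\mathcal U(\lfloor\xi\rfloor))\le\mu\le d_i(\mathcal U(\lceil\xi\rceil)).$$
Passing from $\lfloor\xi\rfloor$ to $\lceil\xi\rceil$ adds at most $s$ queries. Fix $\Omega=\Omega(\lceil\xi\rceil)$ and $\mathcal U=\mathcal U(\lceil\xi\rceil)$. By (7) and (F5),
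$$d_i(\mathcal U)\ge\mu\ \text{ for all }i,\qquad\sum_id_i(\mathcal U)\le s(\mu+1).\tag{8}$$

**Step 4: accounting for the scalars.** For each independent entry $\alpha$ of $(S,Y)$, use (F1) to extend $\partial/\partial\alpha$ from $F(S,Y)$ to a derivation $\partial_\alpha$ of $E$. Set $\partial_\alpha\beta_i=0$, and let $\partial_\alpha$ act coefficientwise on series. Let $\Delta$ be the $R$-span of these derivations, and $\widetilde\Delta$ their $R((\tau))$-span. They annihilate $F$ and $\tau$, so $\partial Q_\epsilon=\partial Q_0$.

For $z\in K$, differentiating $Q_0z=0$ gives
$$\langle a\odot z,\partial Q_0\rangle=-(\pi a)^\top S\,\pi(\partial z).\tag{9}$$
In particular, $\partial Q_0\perp K\odot K$. The map $\partial\mapsto\partial Q_0$ is injective, because its blocks $\partial S$ and $\partial(SY)$ determine $\partial S$ and $\partial Y$. Both $\Delta$ and $(K\odot K)^\perp$ have dimension $p(p+1)/2+p\mu$. Thus
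$$\partial\mapsto\partial Q_0\quad\text{is an isomorphism }\Delta\to(K\odot K)^\perp,\tag{10}$$
and the same holds after extending scalars.

Consider the $W$ entries of $\lambda$ and the $s\rho$ entries of $b_1,\dots,b_s$ outside the identity rows of $J$. For each such entry $f$, the map $\partial\mapsto\partial f$ is linear on $\widetilde\Delta$. By (10), it equals $\langle C_f,\partial Q_0\rangle$ for some symmetric matrix $C_f$ over $R((\tau))$. Let $\mathcal C$ be the span of these matrices, and put
$$\mathcal U'=\lim(\Omega+K\odot K+\mathcal C).$$
Then
$$\mathcal U\subseteq\mathcal U',\qquad\dim\mathcal U'-\dim\mathcal U\le W+s\rho.\tag{11}$$

We shall use the following property:
$$\tilde\partial\in\widetilde\Delta,\quad\tilde\partial Q_0\perp\Omega+\mathcal C\quad\Longrightarrow\quad\tilde\partial\Omega\subseteq\Omega.\tag{12}$$
Indeed, such a derivation annihilates $\lambda$, every $b_i$ and every example coordinate vector $v$. Suppose it annihilates $P_tb_i$, as it does for $t=0$. Then it annihilates the queries of batch $t$ in run $i$. If all of these are among the generators of $\Omega$, it also annihilates their answers, since
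$$\tilde\partial(v^\top Q_\epsilon P_tb_i)=\langle v\odot P_tb_i,\tilde\partial Q_0\rangle=0.$$
By (2), it then annihilates $P_{t+1}b_i$. By induction it annihilates every generator of $\Omega$, and the product rule gives (12).

**Step 5: the scalars supply most of the missing equations.** We claim that
$$d_i(\mathcal U')\ge p-\mu+1\qquad\text{for every }i.\tag{13}$$
Define the $R$-subspaces
$$\Delta_i=\{\partial\in\Delta:\partial Q_0\perp\mathcal U'+V\odot Z_{i-1}\},\qquad B_i=\{\pi(\partial z_i):\partial\in\Delta_i\}.$$
The matrix $S$ is invertible, and $\pi$ maps $V$ bijectively onto $R^p$. So (9) shows that $\pi(\partial z_j)=0$ for $\partial\in\Delta_i$ and $j<i$.

Since $\mathcal U'\supseteq K\odot K$, the map (10) sends $\Delta_i$ onto the whole of $(\mathcal U'+V\odot Z_{i-1})^\perp$. By (9), a vector $a\in V$ therefore lies in $V_i(\mathcal U')$ exactly when $(\pi a)^\top SB_i=0$. This gives
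$$\dim B_i=p-d_i(\mathcal U').\tag{14}$$

Take $a\in V_i(\mathcal U)$ and $\partial\in\Delta_i$. By definition, there are $\omega\in\Omega$, $\kappa\in K\odot K$ over $R((\tau))$, and $u_j\in V$ with
$$\omega+\kappa=a\odot z_i+\sum_{j<i}u_j\odot z_j+O(\tau).\tag{15}$$
By (F5) and (10), there is $\tilde\partial=\partial+O(\tau)$ in $\widetilde\Delta$ with $\tilde\partial Q_0\perp\Omega+\mathcal C$. Its coefficients lie in $R[[\tau]]$, so it sends $O(\tau)$ terms to $O(\tau)$ terms.

Apply $\tilde\partial$ to (15), followed by $X\mapsto\pi X\pi^\top$. Every term that retains a factor in $K$ vanishes, including all of $\tilde\partial\kappa$. The terms with $\pi(\partial z_j)$ for $j<i$ vanish too. What remains is
$$\pi(\tilde\partial\omega)\pi^\top=\pi a\odot\pi(\partial z_i)+O(\tau).$$
By (12), $\tilde\partial\omega\in\Omega$. Hence
$$\pi V_i(\mathcal U)\odot B_i\subseteq\lim(\pi\Omega\pi^\top).$$
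The right side has dimension at most $w\le\mu^2/2$, while $\dim\pi V_i(\mathcal U)\ge\mu$ by (8). Now (1) forces $\dim B_i\le\mu-1$, and (14) proves (13).

Combining (7), (8), (11) and (13), we obtain
$$W+s\rho\ge s(p-\mu+1)-s(\mu+1)=s(p-2\mu).$$
By (5), $W\ge sn/5$. ∎

We now pass from the nearly singular matrices $Q_\epsilon$ to almost every real pool.

*Proof of Theorem 2(b).* Outside a countable union of hypersurfaces, the coordinates of the pool vectors and of $\delta_1,\dots,\delta_M$ are algebraically independent over $\mathbb Q(\eta)$. Assume this, and take a lesson that teaches the class. The claimed bound is nonincreasing in $T$, so we may let $T$ be the actual length. Put $\rho=\operatorname{rank}A$.

The kernel of $A$ has a basis over the field generated by $\eta$, the pool and $\lambda$. Each $\delta_j$ is determined by $n-\rho$ coordinates in that basis. Comparing transcendence degrees gives $Mn\le W+M(n-\rho)$, that is, $W\ge M\rho$. This settles the case $\rho>n/20$.

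Suppose $\rho\le n/20$. Then $T\ge\operatorname{rank}(I-A)\ge0.95n$. The entries of $G,a_{n+1},\dots,a_N$ generate the same field as the pool and are equally numerous, so the entries of $G$ are algebraically independent over $F_0$. So are the upper triangular entries of $Q$, since no nonzero polynomial vanishes on all positive definite matrices.

By (3), the minors of order $\rho+1$ of $I-QP(Q,\lambda)$ have a common zero as polynomials in $\lambda$. They therefore generate a proper ideal over $F_0(Q)$.

Now let $S,Y,H$ have indeterminate entries. Put $F=F_0(H)$, and let $E$ be the algebraic closure of $F(S,Y)$. The matrices $S,Y,H$ can be recovered rationally from $Q_\epsilon$ and $\epsilon$. Hence the upper triangular entries of $Q_\epsilon$ are algebraically independent over $F_0$, and $Q\mapsto Q_\epsilon$ defines an isomorphism $F_0(Q)\to F_0(Q_\epsilon)$. By the Nullstellensatz and (F2), there are $q$ and $\lambda\in E((\tau))^W$, with $\epsilon=\tau^q$, such that
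$$\operatorname{rank}\big(I-Q_\epsilon P(Q_\epsilon,\lambda)\big)\le\rho.$$

Choose $n-\rho$ independent vectors in the kernel of this matrix, normalized as in the proof of (F5). They form a matrix $J$ over $E[[\tau]]$ with an identity submatrix. Then
$$\epsilon PJ=\epsilon Q_\epsilon^{-1}J=L^{-1}\operatorname{diag}(0,H^{-1})L^{-\top}J(0)+O(\tau).$$
The constant term has image in $K$ and rank at least $\mu-\rho$. Lemma 5 gives (4). Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we conclude that $W\ge n^3/(1000T)$. ∎

The same lemma shows that, in the worst case, giving up exactness does not help.

**Theorem 6 (Constant accuracy).** For every spanning pool and every $0<\gamma<1$, there is an invertible linear change of features after which every lesson with $\|A\|\le\gamma$ satisfies (4). In particular, every such lesson has $W+T\ge10^{-3}n^{3/2}$.

*Proof.* We first prove (4). Since $\|A\|<1$ implies $T\ge n$, we may assume $n\ge100$. Keep the coordinates $a_i$. Choose real $S\succ0$ and $Y$ whose free entries are algebraically independent over $F_0$, and set $H=I$. Consider the pool $\{G_\epsilon a_i\}$, where
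$$G_\epsilon=\operatorname{diag}(S^{1/2},\sqrt\epsilon\,I)L,\qquad G_\epsilon^\top G_\epsilon=Q_\epsilon.$$

Only finitely many formats violate (4). If no small $\epsilon$ has the required property, one of these formats achieves $\|A\|\le\gamma$ for arbitrarily small $\epsilon$. By (F3), it does so along a Laurent curve $(\tau^q,\lambda(\tau))$, and we may take $q$ even.

Along this curve $A$ is bounded, so $A=A_0+O(\tau)$ with $\|A_0\|\le\gamma$. Let $A'$ be the lower right $\mu\times\mu$ block of $A_0$. By (3),
$$\epsilon P=\epsilon G_\epsilon^{-1}(I-A)G_\epsilon^{-\top}=L^{-1}\operatorname{diag}(0,I-A')L^{-\top}+O(\tau).$$
Since $\|A'\|<1$, the constant term has image $K$. Lemma 5 with $F=F_0$, $E=\mathbb R$, $\rho=0$ and $J=I$ gives a contradiction.

For the last assertion, either $T\ge n^{3/2}/100$, or (4) gives $W\ge n^3/(1000T)\ge n^{3/2}/10$. ∎

Theorem 6 cannot hold for almost every pool, because a nearly orthogonal basis, once rescaled, makes $\|A\|$ small in a single pass.

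### 4.4. The scalable teacher

The scalable teacher shows only multiples of pool vectors, so we may take $W\le T$. In [1], this teacher succeeds in one shot only if $\theta^*-\theta^0$ is parallel to a pool vector. With more steps, it always succeeds. Call its lesson *single-pass* if no pool vector is used twice, at any scale.

**Theorem 7 (Scalable teacher).** Let $M\le n$ and $T_M=Mn-M(M-1)/2$.

(a) For every spanning pool, the scalable teacher can teach any $M$ learners with at most $T_M$ examples. In particular, $n(n+1)/2$ examples teach every learner.

(b) For $N\ge T_M$ and almost every pool and class, the shortest single-pass lesson has length exactly $T_M$, even when batches are allowed.

*Proof.* (a) Let $v=\sum_{i\in I}\alpha_ix_i\ne0$. Since $\sum_i\alpha_i\langle x_i,v\rangle=\|v\|^2$, some $i$ has $\alpha_i\langle x_i,v\rangle>0$. With $c=\alpha_i/\langle x_i,v\rangle>0$, the step $I-cx_ix_i^\top$ sends $v$ to $v-\alpha_ix_i$. Repeating this sends $v$ to zero, using each index in $I$ at most once.

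If the current errors span a space of dimension $j\ge1$, that space contains a nonzero vector in the span of any $n-j+1$ independent pool vectors. Sending this vector to zero lowers the dimension. The total length is at most $\sum_{j=1}^M(n-j+1)=T_M$.

(b) In almost every pool, any $n$ vectors are independent. Each round in (a) can then use fresh vectors, which gives the upper bound.

For the lower bound, fix a single-pass pattern of indices and batches. Discard examples scaled by zero while retaining the constants $h_t$. There are finitely many resulting patterns. For the moment, regard the $T$ remaining vectors $u_1,\dots,u_T$ as free variables.

Suppose the product before some batch has image $X$ of codimension $j$. Write the batch as an $n\times k$ matrix $U$. The nullity increases by $\nu=\dim Z$, where $Z=X\cap\ker(I-h_tUU^\top)$. The choices of $Z\subseteq X$ have dimension $\nu(n-j-\nu)$. Given $Z$, split $U$ into row blocks $U_1,U_2$ along $Z\oplus Z^\perp$. Then
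$$h_tU_1U_1^\top=I_\nu,\qquad U_2U_1^\top=0.$$
The solutions have dimension $nk-\binom{\nu+1}2-\nu(n-\nu)$. Thus the batches that raise the nullity from $j$ to $j+\nu$ have codimension at least
$$\nu j+\tbinom{\nu+1}2=\tbinom{j+\nu+1}2-\tbinom{j+1}2.$$

Summing over the batches, the tuples $(u_t)$ for which $A$ has nullity $r$ form a semialgebraic set of dimension at most $nT-\binom{r+1}2$. Choosing $M$ independent errors in $\ker A$ requires $r\ge M$ and adds $Mr$ dimensions. Recovering the pool vectors from the $u_t$ by undoing the scalings adds at most $T$.

For this pattern to succeed on a set of positive measure, we therefore need
$$nT-\tbinom{r+1}2+Mr+T\ge nT+Mn$$
for some $r\ge M$. Equivalently, $T\ge M(n-r)+\binom{r+1}2$. The right side increases for $r\ge M$ and equals $T_M$ at $r=M$. ∎

When repetition is allowed, Corollary 3 and $W\le T$ give $T=\Omega(n\min\{M,\sqrt n\})$. So Theorem 7(a) remains optimal up to a constant factor for $M\le\sqrt n$.

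### 4.5. Learner loss functions

Of the three losses studied in [1], only the square loss admits a lesson that teaches every learner exactly.

**Proposition 8.** Under the logistic loss, or the hinge loss with a fixed subgradient convention, any finite sequence of labelled batches sends only a null set of initial parameters to $\theta^*$.

*Proof.* For the hinge loss, the total displacement takes finitely many values, so only finitely many initial parameters reach $\theta^*$. For the logistic loss, the final parameter is a real analytic function of $\theta^0$ that stays within bounded distance of $\theta^0$. It is nonconstant, so its level sets have measure zero. ∎

## 5. Conclusion

We have determined, up to absolute constants, the cost of extending one-shot teaching from one least squares learner to many. The optimal workload at length $T$ is $\Theta(n\min\{M,n^2/T\})$, and one lesson of total cost $\Theta(n^{3/2})$ serves all learners.

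As in [1], the examples have unrestricted norm and the learning rate is known. Two questions remain open. Theorem 6 does not quantify the condition number of its hard pools. For the scalable teacher with repetition, the length needed to teach every learner is only known to lie between $\Omega(n^{3/2})$ and $n(n+1)/2$.
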